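\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hd}{\mathcal{H}}

\begin{document}
\title{On Frank-Wolfe type theorems with exceptional sets\\ of optimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hieu proved that a polynomial of degree $d$ which is bounded from below on a closed set $K\subset\R^n$ has a nonempty compact set of minimizers, provided that the problem is regular at infinity. Regularity can exclude a whole hypersurface of objective functions. We determine how much has to be excluded. For every closed $K$, the conclusion holds outside a set of non-regular polynomials of Hausdorff codimension at least $2-\frac{1}{2d-1}$. If $K$ is semi-algebraic, the codimension is at least $d$. Both bounds are optimal for all $n,d\ge2$. For $d\ge4$, the polynomials with a finite, unattained infimum have codimension exactly $d$ on the orthant and, when $d$ is even, exactly $d+1$ on $\R^n$. We also weaken regularity to an algebraic condition, called $k$-regularity, and find the largest $k$ for which it guarantees a solution.
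\end{abstract}

\section{Introduction}

Let $K\subset\R^n$ be nonempty and closed, let $d\geq2$, and let $\R_d[x]$ be the space of polynomials of degree at most $d$, whose dimension is $\rho=\binom{n+d}{d}$. For $f\in\R_d[x]$, we study the problem
\[
\text{minimize } f(x)\quad\text{subject to } x\in K,
\]
which we call $\OP(K,f)$, and its set of solutions $\Sol(K,f)$. Write $f_d$ for the part of $f$ of degree $d$ and $K_\infty$ for the asymptotic cone of $K$. Following Hieu \cite{Hieu}, the problem is \emph{regular} when $\Sol(K_\infty,f_d)$ is bounded.

By the theorem of Frank and Wolfe \cite{FW}, a quadratic function attains every finite infimum on a polyhedron. The same is true for cubic functions \cite{ABS,Klatte} and for convex polynomial programs \cite{BK}. Quadratic programs with one additional convex constraint were treated by Luo and Zhang \cite{LZ} when that constraint is quadratic, and recently by Lee, Li and Pham \cite{LLiP} when it is a polynomial of any degree. Del Pia and Sommerfeld \cite{DS} study mixed-integer quadratic versions. Without convexity, such statements stop at degree three, as the classical example $(x_1x_2-1)^2+x_2^2$ shows.

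In arbitrary degree, some objective functions must therefore be left out. Dinh, Ha and Pham \cite{DHP} impose a nondegeneracy condition on Newton polyhedra, and Lee and Pham \cite{LP} use generic linear perturbations. Hieu's Frank-Wolfe type theorem \cite[Theorem 3.1]{Hieu} allows every closed $K$: if the problem is regular and $f$ is bounded from below on $K$, then $\Sol(K,f)$ is nonempty and compact. He also shows that regularity is generic for a class of sets defined by convex polynomials. As far as we know, the available genericity results do not bound the codimension of the omitted objectives by more than one. For regularity no better bound is true (Example~\ref{ex:orthant}).

Our main theorem keeps Hieu's conclusion and his generality on $K$, but omits only a subset $\X_d(K)$ of the non-regular polynomials, whose Hausdorff dimension satisfies
\[
\dim\X_d(K)\le\rho-2+\frac1{2d-1}\quad\text{for closed }K,\qquad
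\dim\X_d(K)\le\rho-d\quad\text{for semi-algebraic }K.
\]
No hypothesis on $f$ can do better in either class. Indeed, for all $n,d\ge2$, each bound is attained, for a suitable $K$, by the polynomials that are bounded from below and have no minimizer at all. We also compute the exact dimension of this failure set for $K=\R^n$ and for a class of polyhedra that includes the orthant.

For an individual semi-algebraic problem, Pham \cite{Pham} and Lee, Lee and Pham \cite{LLP} characterize attainment through the limits of $f$ along the branches of the tangency variety. We use their idea of minimizing over large spheres to prove a second extension of Hieu's theorem. It replaces regularity by an ideal membership condition at the solutions of the asymptotic problem. This condition is only sufficient, but it does not require computing the branches, and its thresholds are sharp. That singular points at infinity govern the asymptotics of a polynomial is a known principle; see \cite{Par,ST} and, in optimization, \cite{Schw}.

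Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:exist} proves the two existence theorems. Section~\ref{sec:sharp} shows that the dimension bounds are sharp and treats polyhedra.

\section{Preliminaries}\label{sec:pre}

The cone $K_\infty$ consists of all limits of sequences $x^k/t_k$ with $x^k\in K$ and $t_k\to+\infty$. The norm of a polynomial is the Euclidean norm of its coefficients, and $\Hd_d$ is the space of forms of degree $d$. We write $[m]=\{1,\dots,m\}$. For a closed set $S\subset\R^n$, put
\[
\lambda(S,f)=\liminf_{x\in S,\ \|x\|\to\infty}f(x),
\]
with $\lambda(S,f)=+\infty$ if $S$ is bounded.

\begin{definition}
The \emph{exceptional set} $\X_d(K)$ consists of all $f\in\R_d[x]$ for which $\lambda(K,f)$ is finite. The \emph{failure set} $\F_d(K)$ consists of all $f\in\R_d[x]$ that are bounded from below on $K$ and satisfy $\Sol(K,f)=\emptyset$.
\end{definition}

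\begin{remark}\label{rk:basic}
Let $f$ be bounded from below on $K$. Dividing $f(x^k)$ by $t_k^d$ shows that $f_d\ge0$ on $K_\infty$, so that
\[
\Sol(K_\infty,f_d)=\{v\in K_\infty: f_d(v)=0\}.
\]
If $f\notin\X_d(K)$, then $\lambda(K,f)=+\infty$, and $\Sol(K,f)$ is nonempty and compact. Hence $\F_d(K)\subset\X_d(K)$. If $f\in\X_d(K)$, then $f$ is bounded along some sequence $x^k\in K$ with $\|x^k\|\to\infty$. Any cluster point of $x^k/\|x^k\|$ is a zero of $f_d$, so the problem is non-regular. This is the normalization argument of \cite{Hieu}.
\end{remark}

\begin{example}\label{ex:orthant}
Let $K=\R^n_+$ and $\ell=x_1+\dots+x_n$. Consider the open set of polynomials $f$ whose part of degree $d-1$ is positive on the simplex $K\cap\{\ell=1\}$. Let $a$ be the minimum of $f_d$ on this simplex. Then $f-a\ell^d$ is bounded from below on $K$, and its problem is non-regular. Projecting along $\ell^d$, we see that the bounded problems left out by regularity form a set of dimension at least $\rho-1$.
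\end{example}

For each of the $2n$ linear forms $t=\pm x_i$, let
\[
K^t=\{x\in K: t(x)\ge\max\{1,|x_1|,\dots,|x_n|\}\}.
\]
These closed sets cover $K$ up to a bounded set. Hence $\lambda(K,f)=\min_t\lambda(K^t,f)$, and
\begin{equation}\label{eq:sectors}
\X_d(K)\subset\bigcup_t\X_d(K^t).
\end{equation}

Throughout, $\dim$ is the Hausdorff dimension. It agrees with the usual dimension for submanifolds and semi-algebraic sets. It does not increase under locally Lipschitz maps, and the dimension of a countable union is the supremum of the dimensions. We need two lower bounds for it.

\begin{lemma}[{\cite[2.10.25]{Fed}}]\label{lm:slice}
Let $E\subset\R^a\times\R^b$ and $s>0$. If $\dim\{v:(p,v)\in E\}\ge s$ for all $p$ in a nonempty open subset of $\R^a$, then $\dim E\ge a+s$.
\end{lemma}

\begin{lemma}[{\cite[Example 4.6]{Fal}}]\label{lm:cantor}
Let $E_0\supset E_1\supset\cdots$ be finite unions of disjoint closed subintervals of $[0,1]$, whose maximal lengths tend to zero. Suppose that each interval of $E_{k-1}$ contains at least $\nu_k\ge2$ intervals of $E_k$, separated by gaps of length at least $\varepsilon_k$, where $0<\varepsilon_{k+1}<\varepsilon_k$. Then
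\[
\dim\bigcap_kE_k\ge\liminf_{k\to\infty}\frac{\log(\nu_1\cdots\nu_{k-1})}{-\log(\nu_k\varepsilon_k)}.
\]
\end{lemma}

From semi-algebraic geometry \cite{BCR} we use the Tarski-Seidenberg theorem, the existence of semi-algebraic selections, and the invariance of dimension under injective semi-algebraic maps. We also use that a semi-algebraic function of $z>0$ has near $0$ a convergent Puiseux expansion, which may be differentiated term by term.

\section{Two existence theorems for non-regular problems}\label{sec:exist}

\subsection{A Frank-Wolfe type theorem for closed constraint sets}

The main theorem rests on two lemmas. The first one combines two familiar ideas: the second differences of a concave function telescope, and, as in Glaeser's inequality \cite{Gla}, a non-negative function has small slope where it is small.

\begin{lemma}\label{lm:concave}
Let $\beta:\R^N\to\R$ be concave and Lipschitz, and let $M>0$. There is a constant $C$ with the following property. For each $\sigma\in(0,1]$, the set $[-M,M]^N$ is covered by at most $C\sigma^{-N}$ closed cubes $Q$ of side $\sigma$, and there are numbers $\Delta_Q\ge0$ such that:
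\begin{description}
\item[\rm(a)] $\sum_Q\Delta_Q\le C\sigma^{2-N}$;
\item[\rm(b)] if $c:\R^N\to[0,+\infty)$ and $c+\beta$ is affine, then $c$ is Lipschitz on $Q$ with constant $2(\min_Qc+\Delta_Q)/\sigma$.
\end{description}
\end{lemma}

\begin{proof}
Take the cubes whose centers $g_Q$ are the points of $\sigma\Z^N\cap[-M-1,M+1]^N$. Put $\kappa=3N$ and
\[
\Delta_Q=\sum_{i=1}^N\big(2\beta(g_Q)-\beta(g_Q+\kappa\sigma e_i)-\beta(g_Q-\kappa\sigma e_i)\big).
\]
Each term is non-negative by concavity.

(a) Let $\beta_j$, $j\in\Z$, be the successive values of $\beta$ on a grid line of direction $e_i$, and let $D_j=\beta_j-\beta_{j-\kappa}$. On this line, the $i$-th term above equals $D_j-D_{j+\kappa}$. Its sum over consecutive indices reduces to at most $2\kappa$ terms $\pm D_j$, each of size $O(\sigma)$. There are $O(\sigma^{1-N})$ lines, which gives (a).

(b) The function $c$ is convex. Write $c=P+c_0$, where $P$ is an affine minorant of $c$ with $P(g_Q)=c(g_Q)$. Then $c_0\geq0$, and the sum of its values at the points $g_Q\pm\kappa\sigma e_i$ is $\Delta_Q$. By convexity, $0\le c_0\le\Delta_Q$ on the convex hull of these points. With $R=\sqrt N\sigma$, this hull contains the ball $B(g_Q,3R)$, and hence the ball $B(g',2R)$, where $g'$ minimizes $c$ on $Q$.

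It follows that $c_0$ is $(\Delta_Q/R)$-Lipschitz on $B(g',R)\supset Q$. Moreover, $P=c-c_0\ge-\Delta_Q$ on $B(g',2R)$ and $P(g')\le c(g')$. Therefore $\|\nabla P\|\le(c(g')+\Delta_Q)/(2R)$. Adding the two Lipschitz constants proves (b).
\end{proof}

\begin{lemma}\label{lm:sa}
If $K$ is semi-algebraic, then $\dim\X_d(K)\le\rho-d$. If, in addition, $\Sigma$ is a semi-algebraic set of codimension at least two in $\Hd_d$, then
\[
\dim\{f\in\X_d(K):f_d\in\Sigma\}\le\rho-d-1.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sectors}, we may replace $K$ by $K^t$. The set $\X_d(K^t)$ is semi-algebraic by the Tarski-Seidenberg theorem. Let $W_k$ be the span of $t,t^2,\dots,t^k$.

Suppose that $f,f'\in\X_d(K^t)$ and $f'-f\in W_d\setminus\{0\}$. On $K^t$, we have $t\to+\infty$ as $\|x\|\to\infty$. After exchanging $f$ and $f'$ if necessary, $f'-f\to+\infty$ there. Since $\lambda(K^t,f)$ is finite, $\lambda(K^t,f')=+\infty$, a contradiction. Thus the quotient map $\R_d[x]\to\R_d[x]/W_d$ is injective on $\X_d(K^t)$, and the first bound follows.

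The quotient map modulo $W_{d-1}$ is then injective on $\X_d(K^t)$ too. It sends the polynomials with $f_d\in\Sigma$ into $\Sigma\times(\R_{d-1}[x]/W_{d-1})$, whose dimension is at most $\rho-2-(d-1)$.
\end{proof}

\begin{theorem}[Frank-Wolfe type theorem]\label{thm:main}
Let $K\subset\R^n$ be nonempty and closed, and let $d\ge2$. If $f\in\R_d[x]\setminus\X_d(K)$ is bounded from below on $K$, then $\Sol(K,f)$ is nonempty and compact. The set $\X_d(K)$ contains no objective function of a regular problem, and:
\begin{description}
\item[\rm(a)] $\dim\X_d(K)\le\rho-2+\dfrac1{2d-1}$;
\item[\rm(b)] $\dim\X_d(K)\le\rho-d$ if $K$ is semi-algebraic.
\end{description}
\end{theorem}

\begin{proof}
In view of Remark~\ref{rk:basic} and Lemma~\ref{lm:sa}, only (a) remains. By \eqref{eq:sectors}, it is enough to fix an unbounded set $S=K^t$ and an integer $M\ge1$, and to bound the dimension of
\[
X=\{f\in\R_d[x]:\ \|f\|\le M,\ \ f\ge-M\text{ on }S,\ \ \lambda(S,f)<M\}.
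\]
Write $f=at^d+bt^{d-1}+g$, where $g$ lies in the span of the other monomials. We identify this span with $\R^N$, where $N=\rho-2$. For $x\in S$, we abbreviate $t(x)$ to $t$.

\emph{Step 1: $a$ is a Lipschitz function of $g$.} Define
\[
\beta(g)=\inf_{x\in S}\Big(\frac{g(x)}{t^d}+\frac{2M}t\Big),\qquad
c_x(g)=\frac{g(x)}{t^d}+\frac{2M}t-\beta(g)\quad(x\in S).
\]
On $S$, each monomial of degree at most $d$ has absolute value at most $t^d$. Hence $\beta$ is finite, concave and $\sqrt\rho$-Lipschitz. Each $c_x$ is non-negative, and $c_x+\beta$ is affine.

For $f\in X$ and $x\in S$,
\[
a+\frac{g(x)}{t^d}+\frac{2M}t=\frac{f(x)}{t^d}+\frac{2M-b}t\ge0.
\]
This expression tends to zero along a sequence in $S$ on which $t\to+\infty$ and $|f|\le M$. Consequently $a=-\beta(g)$, and
\begin{equation}\label{eq:identity}
f(x)=t^dc_x(g)+(b-2M)t^{d-1}\qquad(f\in X,\ x\in S).
\end{equation}
So $X$ is a Lipschitz image of the set $E$ of its pairs $(g,b)$, and it suffices to bound $\dim E$.

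For $T=1,2,4,\dots$, let $E_T$ be the set of pairs in $E$ whose polynomial satisfies $f(x)\le M$ at some $x\in S$ with $T\le t\le2T$. Since $\lambda(S,f)<M$ on $X$, each point of $E$ lies in infinitely many sets $E_T$.

\emph{Step 2: the oscillation of $b$ on $E_T$.} Apply Lemma~\ref{lm:concave} with $\sigma=T^{-1/2}$. Below, $C$ denotes constants independent of $T$. The numbers $L_Q=2(4M\sigma^2+\Delta_Q)/\sigma$ satisfy
\begin{equation}\label{eq:sumL}
\sum_QL_Q\le C\sigma^{1-N}.
\end{equation}
Let $(g,b),(g',b')\in E_T$ with $g,g'\in Q$, and let $f,f'\in X$ be their polynomials. Choose $x\in S$ with $T\le t\le2T$ and $f'(x)\le M$. By \eqref{eq:identity}, $c_x(g')\le4M/T=4M\sigma^2$. Therefore $c_x$ is $L_Q$-Lipschitz on $Q$. Since $f(x)\ge-M$, identity \eqref{eq:identity} also gives
\[
-2M\le f(x)-f'(x)\le t^dL_Q\|g-g'\|+(b-b')t^{d-1}.
\]
We divide by $t^{d-1}$ and then exchange the roles of the two pairs. This yields
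\begin{equation}\label{eq:osc}
|b-b'|\le2MT^{1-d}+2TL_Q\|g-g'\|.
\end{equation}

\emph{Step 3: covering $E$.} Put $r=T^{1/2-d}\le\sigma$. Cut each $Q$ into at most $C(\sigma/r)^N$ cubes of side at most $r$. By \eqref{eq:osc}, the values of $b$ on $E_T$ over one such cube lie in an interval of length at most $Cr(\sqrt T+TL_Q)$. By \eqref{eq:sumL}, the number of cubes of side $r$ needed to cover $E_T$ is thus at most
\[
C\Big(\frac\sigma r\Big)^N\sum_Q(\sqrt T+TL_Q)\le Cr^{-N}(\sqrt T+T\sigma)\le C\sqrt T\,r^{-N}.
\]
If $s>N+\frac1{2d-1}$, then the sum over $T=1,2,4,\dots$ of
\[
\sqrt T\,r^{s-N}=T^{\frac12-(d-\frac12)(s-N)}
\]
converges. For every $T_0$, the sets $E_T$ with $T\ge T_0$ cover $E$. Hence the $s$-dimensional Hausdorff measure of $E$ is zero, and (a) is proved.
\end{proof}

A hypersurface cannot in general be avoided by perturbing a one-parameter family of problems. The exceptional set can.

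\begin{corollary}
Let $\Psi:\R^k\to\R_d[x]$ be locally Lipschitz. Assume that $k=1$, or that $K$ is semi-algebraic and $k\le d-1$. Then almost every $g\in\R_d[x]$ has the following property: for every $w\in\R^k$ such that $\Psi(w)+g$ is bounded from below on $K$, the set $\Sol(K,\Psi(w)+g)$ is nonempty and compact.
\end{corollary}

\begin{proof}
Any $g$ without this property lies in the image of $\X_d(K)\times\R^k$ under the map $(f,w)\mapsto f-\Psi(w)$. By the product formula \cite[Chapter 7]{Fal}, this image has dimension at most $\dim\X_d(K)+k<\rho$.
\end{proof}

\subsection{A Frank-Wolfe type theorem for $k$-regular problems}

We now give a test that applies to a single non-regular problem. In this subsection,
\begin{equation}\label{eq:K}
K=\{x\in\R^n: p_i(x)=0,\ i\in[l],\ \ q_j(x)\le0,\ j\in[m]\},
\end{equation}
where the $p_i$ and $q_j$ are nonzero polynomials. No convexity or constraint qualification is assumed.

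Let $F(x,z)=z^df(x/z)$, and let $P_i(x,z)$ and $Q_j(x,z)$ be the homogenizations of $p_i$ and $q_j$. For $J\subset[m]$, consider the $r=1+l+|J|$ forms $F$, $P_i$ ($i\in[l]$), $Q_j$ ($j\in J$). Let $I_J\subset\R[x,z]$ be the ideal generated by these forms and by the $r\times r$ minors of their Jacobian matrix with respect to $(x,z)$. There are no such minors if $r>n+1$.

\begin{definition}
Let $k\ge0$ be an integer. The problem $\OP(K,f)$ is \emph{$k$-regular} if, for every nonzero $v\in\Sol(K_\infty,f_d)$ and every $J\subset[m]$, there is $A\in\R[x,z]$ with $A(v,0)\ne0$ and $Az^k\in I_J$.
\end{definition}

\begin{remark}\label{rk:chart}
A regular problem is $0$-regular, because there is no such $v$, and a $k$-regular problem is $(k+1)$-regular. The condition says that $(v,0)$ is not a zero of the ideal quotient $I_J:z^k$. If $v_i\ne0$, it may be checked in the chart $x_i=1$, since homogenizing an identity in that chart only introduces a power of $x_i$.
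\end{remark}

\begin{theorem}\label{thm:kreg}
Let $K$ be given by \eqref{eq:K}, and let $f^*=\inf_Kf$ be finite. Then $\Sol(K,f)$ is nonempty and compact in each of the following cases:
\begin{description}
\item[\rm(a)] $\OP(K,f)$ is $k$-regular for some $k\le d-2$;
\item[\rm(b)] $\OP(K,f-f^*)$ is $(d-1)$-regular.
\end{description}
In case {\rm(a)}, there is $c>0$ such that $f(x)\ge c\|x\|^{d-1-k}$ for all $x\in K$ of sufficiently large norm.
\end{theorem}

\begin{proof}
In case (b), replace $f$ by $f-f^*$ and put $k=d-1$. In both cases it suffices to prove the growth estimate, since it implies $\lambda(K,f)>\inf_Kf$. We may assume that $K$ is unbounded. Then
\[
\psi(t)=\min\{f(x):x\in K,\ \|x\|=t\}
\]
is defined and semi-algebraic for large $t$, and $\psi(t)/t^{d-1-k}$ has a limit in $[0,+\infty]$. Suppose that this limit is zero.

For small $z>0$, select semi-algebraically a minimizer $x(z)$ of norm $1/z$, and put $u(z)=zx(z)$. For small $z$, the curve $u$ is differentiable and the set $J$ of inequalities active at $x(z)$ is constant. As $z\to0$, $u(z)$ tends to a unit vector $v\in K_\infty$. The function $\theta(z)=F(u(z),z)=z^d\psi(1/z)$ satisfies
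\begin{equation}\label{eq:theta}
\theta(z)=o(z^{k+1}),\qquad\theta'(z)=o(z^k),
\end{equation}
where the second estimate follows from the Puiseux expansion. In particular, $f_d(v)=0$, so $v\in\Sol(K_\infty,f_d)$ by Remark~\ref{rk:basic}.

Let $D(z)$ be the Jacobian matrix in the definition of $I_J$, evaluated at $(u(z),z)$. The point $u(z)$ minimizes $F(\cdot,z)$ on the unit sphere subject to $P_i(\cdot,z)=0$ and $Q_j(\cdot,z)\le0$. The Fritz John conditions give $\alpha\in\R^r$ and $\mu,\nu\in\R$, depending on $z$, such that
\[
\alpha^TD(z)=(\mu u(z)^T,\nu),\qquad(\alpha,\mu)\ne0.
\]
As $u(z)\ne0$, we have $\alpha\ne0$, and we normalize $\|\alpha\|=1$. The chain rule and Euler's identity give
\[
D(z)\begin{pmatrix}u'(z)\\1\end{pmatrix}=\theta'(z)e_1,\qquad
D(z)\begin{pmatrix}u(z)\\z\end{pmatrix}=d\,\theta(z)e_1.
\]
Since $\|u\|=1$ and $\langle u,u'\rangle=0$, we obtain $\nu=\alpha_1\theta'$ and $\mu+\nu z=d\alpha_1\theta$. By \eqref{eq:theta}, $\alpha^TD(z)=o(z^k)$.

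The matrix $D(z)$ is bounded and $\alpha$ is a unit vector, so every $r\times r$ minor of $D(z)$ is $o(z^k)$. Thus all generators of $I_J$, and hence all its elements, are $o(z^k)$ along the curve $(u(z),z)$. This is impossible for an element $Az^k$ with $A(v,0)\ne0$.
\end{proof}

The Tjurina number of the projective hypersurface $\{F=0\}$ at a point is the dimension of the local ring at that point, in an affine chart, modulo $F$ and its partial derivatives.

\begin{corollary}
Let $f$ have degree $d$ and be bounded from below on $\R^n$. If the Tjurina number of $\{F=0\}$ is at most $d-2$ at each of its real points with $z=0$, then $\Sol(\R^n,f)$ is nonempty and compact.
\end{corollary}

\begin{proof}
In a local algebra of dimension $\tau$, the $\tau$-th power of the maximal ideal is zero. Hence the problem is $(d-2)$-regular by Remark~\ref{rk:chart}.
\end{proof}

The next example shows that the exponent and both thresholds in Theorem~\ref{thm:kreg} are optimal.

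\begin{example}\label{ex:hyp}
Let $K=\{x\in\R^2:x_1x_2=1,\ x_1\ge1\}$ and $f_d=x_2^d$. Then $\Sol(K_\infty,f_d)$ is the ray through $v=(1,0)$. The form $Q_1=z-x_1$ does not vanish at $(v,0)$, so only $J=\emptyset$ matters. In the chart $x_1=1$, the ideal $I_\emptyset$ contains $x_2-z^2$ and the minor $2zF_{x_2}+F_z$. Hence it contains $\frac{d}{dz}F(1,z^2,z)$.

For $f=x_2^d+x_1^s$ with $1\le s\le d-1$, we have $F(1,z^2,z)=z^{2d}+z^{d-s}$. The problem is $(d-1-s)$-regular, and $f$ grows on $K$ exactly like $\|x\|^s$.

For $f=x_2^d+x_2+1$, we have $F(1,z^2,z)=z^{2d}+z^{d+1}+z^d$ and $f^*=1$. Thus $\OP(K,f)$ is $(d-1)$-regular and $\OP(K,f-f^*)$ is $d$-regular, but there is no solution.
\end{example}

\section{Sharpness of the dimension bounds}\label{sec:sharp}

Every Frank-Wolfe type theorem has to exclude $\F_d(K)$. We show that this set can be as large as Theorem~\ref{thm:main} allows.

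\subsection{Closed and semi-algebraic constraint sets}

The Cantor sets in the next proof are of the kind used for Jarn\'ik's theorem in Diophantine approximation; compare \cite[Example 4.7]{Fal}.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$ and $d\ge2$.
\begin{description}
\item[\rm(a)] There is a set $K\subset\Z^n$ with $\dim\F_d(K)=\rho-2+\frac1{2d-1}$.
\item[\rm(b)] There is a closed semi-algebraic set $K\subset\R^n$ with $\dim\F_d(K)=\rho-d$.
\end{description}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, only lower bounds are needed. For $K\subset\R^2$, the set $\F_d(K\times\{0\})$ is the product of $\F_d(K)$ with the space of polynomials that vanish on $\R^2\times\{0\}$. By Lemma~\ref{lm:slice}, we may therefore assume that $n=2$.

(b) Take $K$ from Example~\ref{ex:hyp}. Restriction to $K$ maps $\R_d[x]$ linearly onto the space of functions $\sum_{j=-d}^da_jx_1^j$. If $a_j=0$ for $j>0$ and $a_j>0$ for $j<0$, then the infimum is $a_0$ and it is not attained. These conditions define a set of codimension $d$.

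(a) Denote the variables by $(t,y)$. Put $m_1=100$, $m_{k+1}=m_k^{k+2d}$, and
\[
K=\{(m_k^2,m_kj):k\ge1,\ j\in\Z,\ |j|\le m_k\}.
\]
Let $V$ be the space of polynomials $p(t,w)$ of degree at most $d$ in which $t^d$ and $t^{d-1}w$ do not occur. Its dimension is $\rho-2$. For $p\in V$, $v\in[0,\frac12]$ and $m\ge1$, define
\[
f_{p,v}(t,y)=p(t,y-vt),\qquad G_{p,m}(s)=m^{2-2d}p(m^2,ms).
\]
Then
\begin{equation}\label{eq:values}
f_{p,v}(m^2,mj)=m^{2d-2}G_{p,m}(j-mv).
\end{equation}

\emph{Step 1: estimates that are uniform in $m$.} A monomial $t^iw^e\in V$ contributes $m^{2i+e+2-2d}s^e$ to $G_{p,m}$. The exponent of $m$ is at most $\min\{0,2-e\}$. So the value and the derivative of this contribution at $0$, and its second derivative on $[-2m,2m]$, are bounded independently of $m$.

For $p^0=t^{d-2}w^2-\frac1{16}t^{d-1}$, we have $G_{p^0,m}(s)=s^2-\frac1{16}$. Hence there is an open ball $U\subset V$ around $p^0$, of radius less than one, such that $G=G_{p,m}$ satisfies
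\[
|G(0)+\tfrac1{16}|\le\tfrac1{100},\qquad|G'(0)|\le\tfrac1{100},\qquad|G''-2|\le\tfrac1{100}\ \text{ on }[-2m,2m]
\]
for all $p\in U$ and $m\ge1$. Integration gives
\[
G(\tfrac18)<0<G(\tfrac38),\qquad0<G'\le2\ \text{ on }[\tfrac18,\tfrac12],\qquad G(s)>0\ \text{ for }\tfrac12\le|s|\le2m.
\]

\emph{Step 2: problems without solutions.} Fix $p\in U$. Let $s_k$ be the zero of $G_{p,m_k}$ in $(\frac18,\frac38)$, and put
\[
\delta_k=m_k^{2-2d}/k,\qquad W_k=[s_k+\delta_k,s_k+2\delta_k]\subset(\tfrac18,\tfrac12).
\]
Then $0<G_{p,m_k}\le4\delta_k$ on $W_k$. Let $C_p$ be the set of $v\in[0,\frac12]$ such that, for every $k$, some integer $j_k$ satisfies $j_k-m_kv\in W_k$.

Let $v\in C_p$. Then $0<j_k\le m_k$, and \eqref{eq:values} gives $0<f_{p,v}(m_k^2,m_kj_k)\le4/k$. Any other integer $j$ with $|j|\le m_k$ satisfies $\frac12\le|j-m_kv|\le2m_k$, so $f_{p,v}(m_k^2,m_kj)>0$. Thus $f_{p,v}$ is positive on $K$ and has infimum zero, that is, $f_{p,v}\in\F_d(K)$.

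\emph{Step 3: the dimension.} The $k$-th condition places $v$ in a family of intervals with period $1/m_k$ and length $\ell_k=m_k^{1-2d}/k$. Their gaps are at least $\varepsilon_k=1/(2m_k)$. Let $E_0=[0,\frac12]$ and $\ell_0=\frac12$, and let $E_k$ be the union of the intervals of the $k$-th family that lie in $E_{k-1}$.

Since $m_k\ell_{k-1}\ge50$, each interval of $E_{k-1}$ contains at least $\nu_k=\lceil m_k\ell_{k-1}/2\rceil$ intervals of $E_k$. The growth of $m_k$ implies
\[
\log\nu_{k-1}=(1+o(1))\log m_{k-1},\qquad-\log(\nu_k\varepsilon_k)=(2d-1+o(1))\log m_{k-1}.
\]
Lemma~\ref{lm:cantor} yields $\dim C_p\ge\frac1{2d-1}$. By Lemma~\ref{lm:slice}, the pairs $(p,v)$ with $p\in U$ and $v\in C_p$ form a set of dimension at least $\rho-2+\frac1{2d-1}$.

Finally, the map $(p,v)\mapsto f_{p,v}$ is an immersion. Indeed, in the variables $t$ and $w=y-vt$, its derivative with respect to $p$ is the inclusion of $V$. Its derivative with respect to $v$ is $-t\,\partial_wp$, which lies outside $V$ because its coefficient of $t^{d-1}w$ is nonzero. An immersion is locally bi-Lipschitz onto its image, so it preserves dimension. This proves (a).
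\end{proof}

\subsection{Polyhedral constraint sets}

For a polyhedron $K$, the set $\F_d(K)$ is empty when $d\le3$ \cite{FW,ABS,Klatte}. We now take $d\ge4$ and $n\ge2$, write $x=(t,y)\in\R\times\R^{n-1}$, and consider two settings:
\begin{description}
\item[\rm(P)] $K$ is a polyhedron contained in $\{t\ge1\}$, we have $t>0$ on $K_\infty\setminus\{0\}$, and $(1,0)$ is an interior point of $K_\infty$;
\item[\rm(E)] $K=\R^n$ and $d$ is even.
\end{description}
Call $f^0\in\R_d[x]$ \emph{admissible} if $f^0_d$ vanishes on the $t$-axis and is positive on the rest of $K_\infty$, and if the Hessian of $u\mapsto f^0_d(1,u)$ at $0$ is positive definite. For $f\in\R_d[x]$, define the polynomial
\[
\Phi_f(u,z)=z^df(1/z,u/z).
\]

\begin{lemma}\label{lm:reduce}
Let $f^0$ be admissible. There are $\varepsilon,\eta>0$ and an open neighborhood $U$ of $f^0$ such that the following hold for $f\in U$.
\begin{description}
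\item[\rm(a)] For $|z|\le\eta$, the function $\Phi_f(\cdot,z)$ has a positive definite Hessian on $\{\|u\|\le\varepsilon\}$ and an interior minimizer $u_f(z)$ there, which is analytic in $(f,z)$.
\item[\rm(b)] Write $h_f(z)=\Phi_f(u_f(z),z)=\sum_{j\ge0}h_j(f)z^j$. If $|t|\ge1/\eta$ and $t^d>0$, then
\[
\min\{f(t,y):\|y\|\le\varepsilon|t|\}=t^dh_f(1/t).
\]
\item[\rm(c)] On $K\cap\{\|y\|\ge\varepsilon|t|\}$, we have $f(x)\to+\infty$ as $\|x\|\to\infty$, uniformly in $f\in U$.
\item[\rm(d)] Let $\gamma(f)$ be the coefficient of $z^2$ in the first component of $u_f(z)$. The map $(h_0,\dots,h_{d-1},\gamma)$ is a submersion on $U$. The map $(h_0,\dots,h_{d-1},h_{d+1})$ is a submersion where $\gamma\ne0$.
\end{description}
\end{lemma}

\begin{proof}
The function $\Phi_{f^0}(u,0)=f^0_d(1,u)$ has a nondegenerate minimum at $u=0$. So (a) follows from the implicit function theorem, and (b) from the identity $f(t,y)=t^d\Phi_f(y/t,1/t)$.

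The form $f^0_d$ is positive at all nonzero asymptotic directions of the set in (c). Hence there is $c>0$ such that $f^0(x)\ge2c\|x\|^d$ for large $x$ in this set. If $U$ is small, then $|f-f^0|\le c\|x\|^d$ for $\|x\|\ge1$, which proves (c).

For $j<d$, adding $at^{d-j}$ to $f$ adds $az^j$ to $\Phi_f$. This adds $a$ to $h_j$ and changes neither $u_f$ nor any other $h_i$. To prove (d), it thus suffices to find a direction in which the last component of each map has a nonzero derivative.

In the direction $t^{d-3}y_1$, the polynomial $\Phi_f$ varies by $z^2u_1$. Differentiating the equation $\nabla_u\Phi_f(u_f(z),z)=0$ shows that $u_f(z)$ varies by $-z^2H(z)^{-1}e_1$, where $H(z)$ is the Hessian at $u_f(z)$. The derivative of $\gamma$ is therefore $-(H(0)^{-1})_{11}\ne0$.

In the direction $y_1$, the polynomial $\Phi_f$ varies by $z^{d-1}u_1$. Since $u_f(z)$ is a critical point, $h_f(z)$ varies by $z^{d-1}$ times the first component of $u_f(z)$. The derivative of $h_{d+1}$ is therefore $\gamma(f)$.
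\end{proof}

\begin{lemma}\label{lm:persist}
Put $e=d+1$ in setting {\rm(P)} and $e=d+2$ in setting {\rm(E)}. Let $f^0$ be admissible and positive on $K$, with $h_j(f^0)=0$ for $j<e$ and $h_e(f^0)>0$. Then $\F_d(K)$ contains every $f$ sufficiently close to $f^0$ such that $h_j(f)=0$ for all $j<e$ with $j\ne d$.
\end{lemma}

\begin{proof}
Uniformly for such $f$,
\[
t^dh_f(1/t)-h_d(f)=t^{d-e}\big(h_e(f)+O(1/|t|)\big).
\]
This is positive for large $t$ in setting (P), and for large $|t|$ in setting (E). By Lemma~\ref{lm:reduce}(b) and (c), $f>h_d(f)$ on $K$ outside a ball that does not depend on $f$. The same inequality holds on the compact part of $K$ inside the ball when $f$ is close to $f^0$, because $f^0>0=h_d(f^0)$ there.

The curve $(t,tu_f(1/t))$ lies in $K$ for large $t>0$, since its limit direction $(1,u_f(0))$ is interior to $K_\infty$ and $K+K_\infty=K$. Along this curve, $f\to h_d(f)$. Hence $h_d(f)$ is the infimum, and it is not attained.
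\end{proof}

\begin{theorem}\label{thm:poly}
Let $n\ge2$ and $d\ge4$.
\begin{description}
\item[\rm(a)] If $K$ is a polyhedron that contains no line and $K_\infty$ has nonempty interior, then $\dim\F_d(K)=\rho-d$.
\item[\rm(b)] If $d$ is even, then $\dim\F_d(\R^n)=\rho-d-1$.
\end{description}
\end{theorem}

\begin{proof}
(a) The cone $K_\infty$ is pointed, so some linear form is positive on $K_\infty\setminus\{0\}$. This form is bounded from below on $K$. After an affine change of coordinates, we are in setting (P). Consider
\[
f^0=t^{d-4}(ty_1-1)^2+y_1+t^{d-2}\sum_{i\ge2}y_i^2.
\]
It is admissible, since $f^0_d=t^{d-2}\|y\|^2$. For $t\ge1$, its minimum over $y$ is $t^{-1}-\frac14t^{2-d}>0$. Thus $f^0>0$ on $K$ and $h_{f^0}(z)=z^{d+1}-\frac14z^{2d-2}$, where $2d-2>d+1$.

By Lemmas~\ref{lm:reduce}(d) and \ref{lm:persist}, the equations $h_0=\dots=h_{d-1}=0$ define near $f^0$ a submanifold of codimension $d$ contained in $\F_d(K)$. Theorem~\ref{thm:main}(b) gives the opposite inequality.

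(b) For the lower bound, consider
\[
f^0=(1+t^2)^{(d-4)/2}(ty_1-1)^2+t^{d-2}\sum_{i\ge2}y_i^2+\|y\|^2+\|y\|^d.
\]
It is admissible, since $f^0_d=t^{d-2}\|y\|^2+\|y\|^d$. We have
\[
f^0\ge(ty_1-1)^2+y_1^2\ge\frac1{1+t^2},\qquad f^0(t,1/t,0,\dots,0)\le\frac2{t^2}\quad\text{for }|t|\ge1.
\]
Hence $f^0>0$, and $h_{f^0}$ has order exactly $d+2$ with a positive leading coefficient. The same inequalities show that $ty_1\to1$ along the minimizers in Lemma~\ref{lm:reduce}(b), so $\gamma(f^0)=1$. By Lemmas~\ref{lm:reduce}(d) and \ref{lm:persist}, the equations
\begin{equation}\label{eq:hs}
h_0=\dots=h_{d-1}=h_{d+1}=0
\end{equation}
define near $f^0$ a submanifold of codimension $d+1$ contained in $\F_d(\R^n)$.

For the upper bound, let $\Sigma\subset\Hd_d$ be the semi-algebraic set of forms that have either two linearly independent critical points, or a nonzero critical point at which the Hessian has rank less than $n-1$. We claim that $\Sigma$ has codimension at least two.

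A form is critical at $e_i$ exactly when the coefficients of the $n$ monomials $x_i^{d-1}x_j$ vanish. As $d\geq3$, two prescribed independent critical points impose $2n$ independent linear conditions, while their directions depend on $2(n-1)$ parameters. One prescribed critical point with a Hessian of low rank imposes $n$ linear conditions and a nontrivial determinantal equation on the remaining coefficients, while its direction depends on $n-1$ parameters. This proves the claim. By Lemma~\ref{lm:sa}, the polynomials $f\in\F_d(\R^n)$ with $f_d\in\Sigma$ form a set of dimension at most $\rho-d-1$.

Now let $f^0$ be any element of $\F_d(\R^n)$ with $f^0_d\notin\Sigma$. By Remark~\ref{rk:basic}, $f^0_d$ is non-negative and has a nontrivial zero. Each of its zeros is a critical point. Hence $f^0$ is admissible in suitable linear coordinates. Let $U$ be given by Lemma~\ref{lm:reduce}, and let $f\in U\cap\F_d(\R^n)$.

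If $h_j(f)\ne0$ for some $j<d$, then $|t^dh_f(1/t)|\to\infty$ as $t\to\pm\infty$. Since $f$ is bounded from below, Lemma~\ref{lm:reduce}(b) and (c) give $\lambda(\R^n,f)=+\infty$, which is impossible. Thus $h_0(f)=\dots=h_{d-1}(f)=0$ and $\lambda(\R^n,f)=h_d(f)$. If $h_{d+1}(f)\ne0$, then
\[
t^dh_f(1/t)=h_d(f)+h_{d+1}(f)/t+O(t^{-2})<\lambda(\R^n,f)
\]
for large $|t|$ with a suitable sign of $t$. So $f$ has a nonempty compact sublevel set and attains its infimum, which is again impossible.

Therefore $f$ satisfies \eqref{eq:hs}. By Lemma~\ref{lm:reduce}(d), the solutions of \eqref{eq:hs} with $\gamma\ne0$ form a submanifold of codimension $d+1$. Those with $\gamma=0$ lie in the submanifold $\{h_0=\dots=h_{d-1}=\gamma=0\}$, of the same codimension. Countably many neighborhoods $U$ cover all such $f^0$, and the upper bound follows.
\end{proof}

\section*{Perspectives}

The set in Theorem~\ref{thm:sharp}(a) is a very sparse part of the integer lattice. We do not know the dimension of $\F_d(\Z^n)$ in general, nor the optimal bound for closed convex sets that are not semi-algebraic. We also do not claim that the problems which fail to be $(d-2)$-regular have codimension $d$. It would be useful to have an equally explicit test that reaches the bound of Theorem~\ref{thm:main}(b).

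\end{document}
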